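# A linear threshold for the time-scale separation in the XY spin-glass with slow, cold couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite-range XY spin-glass with slow Hebbian couplings, with $N$ spins that are faster than the couplings by a finite factor $\tau$. The existing theory sets $\tau=\infty$ before letting $N\to\infty$. We determine how far this assumption can be relaxed when the Hebbian gain is large and fixed, the couplings are much colder than the spins, and the frozen biases are at most comparable to the coupling noise. The adiabatic theory then gives a spin-glass. We prove that the stationary state is in fact paramagnetic for all $\tau$ between a constant and $c_*N$, and that it has spin-glass order for all $\tau\ge C_*N$. The two limits therefore do not commute, and the critical separation is of order $N$.

## 1. Introduction

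Spin systems whose interactions adapt slowly to the spins are usually solved in the adiabatic limit. Time-dependent random couplings go back to Horner [1]. Coolen, Penney and Sherrington [2] let the couplings respond to equilibrium spin correlations. They found a stationary weight proportional to $Z^n$, where $Z$ is the partition function of the spins and $n$ is the ratio of the spin and coupling temperatures; see also [3, 4]. Jongen, Anemüller, Bollé, Coolen and Pérez-Vicente [5] derived the resulting phase diagram for XY spins and simulated the model. They report that separating the time-scales is very expensive, and that the spins diffuse around the circle if they are averaged for too long.

At fixed $N$, corrections to the adiabatic state were computed in [6], and convergence to it was proved under logarithmic Sobolev assumptions in [7]. For large systems the usual criterion is that the couplings be slow compared with the equilibration of the spins [8]. The order of the limits is discussed in [9] for glassy spin dynamics. It is also known from low-dimensional models that eliminating a fast variable can give wrong rates for rare transitions [10, 11], and that away from equilibrium such rates decide which state is stable [12]. These works do not determine the separation that the phase diagram of [5] requires.

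In this paper we show that, in a region of that diagram with $n$ large, the required separation is proportional to $N$. The mechanism is as follows. Cold couplings are very unlikely to lose a learnt pattern through their own noise. It is much cheaper for the hot spins to fluctuate to a disordered configuration and wait there while the couplings forget. This configuration is unstable, but only in a few directions. Waiting therefore has probability $e^{-O(\tau)}$, rather than $e^{-O(N\tau)}$. The route is absent from the adiabatic theory, and it closes only when $\tau$ is of order $N$.

Section 2 defines the model and states the results. Section 3 treats the adiabatic state and gives the inequalities that control the fast spins. The lower bound on the separation is proved in section 4, and the upper bound in section 5. Section 6 draws a consequence for simulations, and section 7 lists what remains open. The appendix contains an estimate on time averages.

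## 2. The model

Let $S$ be the $N\times2$ matrix with rows $S_i=(\cos\theta_i,\sin\theta_i)$, and put $X=SS^T/N$. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\bar S$ for the site average of $S$, with the same notation for other site variables. Let $\Pi=\mathbf 1\mathbf 1^T/N$ and $\Pi^\perp=I-\Pi$. For symmetric $J$ define

$$H_J(\theta)=\tfrac N2\operatorname{tr}(JX),\qquad G_J(d\theta)=Z(J)^{-1}e^{H_J}d\theta,$$

where $d\theta$ is the uniform probability measure. Averages over $G_J$ are written $\langle\cdot\rangle_J$. Note that $|H_J|\le N\|J\|/2$ and $|\nabla H_J|\le|JS|$.

We measure time in units of the coupling relaxation time, and absorb the inverse spin temperature $1/T$ into the couplings and biases. Before the adiabatic limit is taken, the dynamics of [5] reads

$$d\theta=\tau\nabla H_J\,dt+\sqrt{2\tau}\,db,\qquad dJ=(KX+B-J)\,dt+\sqrt{2a/N}\,d\Xi. \tag{1}$$

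Here $b_i$ and $\Xi_{ij}=\Xi_{ji}$, $i<j$, are independent standard Brownian motions, and $B$ is a fixed symmetric matrix. The diagonal does not affect the spins, and we set $\Xi_{ii}=B_{ii}=0$ and $J_{ii}=K/N$. In the notation of [5], the noise level $a$ and the Hebbian gain $K$ are

$$a=\tilde J/T^2,\qquad K=na.$$

For the Gaussian biases studied there ($B_0=0$, $\tilde B=1$, $\tilde J=3$), almost surely $\|B\|\le2\sqrt a$ for large $N$.

The diffusion (1) is elliptic and confining, so it has a unique stationary law. In the stationary process,

$$J_t=A_t+KM_t,\qquad A_t=B+W_t,\qquad M_t=\int_{-\infty}^te^{s-t}X_s\,ds,$$

where $W$ is the stationary solution of $dW=-W\,dt+\sqrt{2a/N}\,d\Xi$. The learnt part $M$ is positive semi-definite with diagonal entries $1/N$. The triple $(\theta,W,M)$ is Markov, and an *initial state* means a value of this triple. Probabilities refer to the stationary process unless an initial state is specified.

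Spin-glass order is measured by

$$Q(J)=|\langle X\rangle_J|^2=\frac1{N^2}\sum_{i,j}\langle S_i\cdot S_j\rangle_J^2,$$

which equals $q_1^2/2$ in the Ansatz of [5].

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If $K\ge1$ and $Ka\le c$, there is $\tau_0=\tau_0(K,a)$ such that, for large $N$, all $\|B\|\le1/8$ and all*

$$\tau_0\le\tau\le \frac{cN}{K^2a},$$

*we have $\mathbb P(\|M\|>a^2)\le e^{-cN/a}$ and $\mathbb E\,Q\le C/N$.*

**Theorem 2.** *For every $\Gamma\ge1$ there are $K_0,c>0$ with the following property. If $K\ge K_0$ and $a\le a_0(K,\Gamma)$, there is $C_*=C_*(K,a,\Gamma)$ such that, for large $N$, all $\|B\|\le\Gamma\sqrt a$ and all*

$$\tau\ge C_*N,$$

*we have $\mathbb P(\|M\|\le1/(8K))\le e^{-N}$ and $\mathbb E\,Q\ge cK^{-6}$.*

Both theorems apply when $K\ge K_0$ is fixed, $\|B\|\le\Gamma\sqrt a$ and $n=K/a$ is large. Changing $\tau/N$ alone then changes the phase.

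Three elementary facts will be used repeatedly. First, the norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on a fixed net of $9^N$ unit vectors. Each $v^TW_tv$ is an Ornstein–Uhlenbeck process of variance at most $2a/N$, so

$$\mathbb P\Big(\sup_{t\le t_0}\|W_t\|>x\Big)\le C(1+t_0)9^Ne^{-cNx^2/a}. \tag{2}$$

The same bound holds for $W_t-e^{-t}W_0$ from any initial state. Second, stationarity gives, for any set $\mathcal T$,

$$\mathbb P(M_0\notin\mathcal T,\ M_{t_0}\in\mathcal T)=\mathbb P(M_0\in\mathcal T,\ M_{t_0}\notin\mathcal T). \tag{3}$$

Third, with KL denoting relative entropy, any event $E$ and any law $\mathbb Q$ satisfy

$$\mathbb Q(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(E)\ge\tfrac14e^{-2\,\mathrm{KL}(\mathbb Q|\mathbb P)}. \tag{4}$$

## 3. Statics

### 3.1. The adiabatic state

The adiabatic law of the couplings is proportional to $Z(J)^n\gamma(dJ)$, where $\gamma$ makes the $J_{ij}$, $i<j$, independent Gaussians with means $B_{ij}$ and variance $a/N$. We denote its expectation by $\mathbb E_\infty$. Its order can be checked without replicas.

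**Proposition 3.** *If $K$ exceeds an absolute constant, $a\le1$ and $\|B\|\le1$, then $\mathbb E_\infty Q\ge1/3$ for large $N$.*

*Proof.* We have $\log Z\le\langle H_J\rangle_J$. Gaussian integration by parts then gives

$$\tfrac2N\mathbb E_\infty\log Z\le\|B\|+a+K\,\mathbb E_\infty Q+K/N.$$

On the other hand, $n\mathbb E_\infty\log Z\ge\log\int Z^nd\gamma$. Let $x^4=4/5$, and shift every coupling by $Kx^2/N$. This has relative entropy at most $nNKx^4/4$. Apply the Gibbs variational principle to the shift, and then to independent spins of mean $(x,0)$. The result is $\frac2N\mathbb E_\infty\log Z\ge Kx^4/2-C$, whence $\mathbb E_\infty Q\ge2/5-C/K$. ∎

### 3.2. Inequalities at fixed couplings

A spin in a field $h\in\mathbb R^2$ has mean $g(h)=r(|h|)h/|h|$, where $r=I_1/I_0$ is a ratio of modified Bessel functions. We use the following standard properties. The function $r$ is increasing and strictly concave, $r(x)=x/2-x^3/16+O(x^5)$, $1-r(x)\le C/x$, and $r'(x)\le C/x^2$. Thus $g$ is $\frac12$-Lipschitz and $|g(h)-h/2|\le C|h|^2$. For a unit vector $\nu$, $x\ge1$ and $w\in\mathbb R^2$,

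$$|g(x\nu+w)-\nu|\le C\,\frac{1+|w|}{x},\qquad|\nu\cdot g(x\nu+w)-r(x)|\le C\,\frac{|w|+|w|^2}{x^2}. \tag{5}$$

These bounds are trivial for $|w|\ge x/2$. Otherwise they follow because $x\nu+w$ makes an angle $O(|w|/x)$ with $\nu$. From now on we write

$$h=JS,\qquad m_i=g(h_i),\qquad\zeta=S-m.$$

We need one published result. Bauerschmidt and Bodineau [13, Theorem 1] prove that, if the spectrum of $J$ lies in an interval of length $l<2$, then

$$\operatorname{Ent}_{G_J}(f^2)\le C(l)\,\langle|\nabla f|^2\rangle_J \tag{6}$$

uniformly in $N$. Let $\|J\|\le3/4$ and $|v|=1$. The vector $v^TS$ is 1-Lipschitz in $\theta$ and has mean zero by symmetry. Herbst's argument therefore gives $\langle e^{c|v^TS|^2}\rangle_J\le2$. Hence every law $\mu$ of the spins satisfies

$$\int|v^TS|^2d\mu\le C\,\mathrm{KL}(\mu|G_J)+C. \tag{7}$$

In particular $Q(J)\le\|\langle X\rangle_J\|\le C/N$ when $\|J\|\le3/4$.

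Call a function $U(\theta)$ *admissible* for $J$ if $\langle Uf^2\rangle_J\le\langle|\nabla f|^2\rangle_J$ for all smooth $f$. Admissibility is preserved under convex combinations and under decreasing $U$. For a large absolute constant $k_0$, let

$$\Omega_1=\{J:\ k\ge k_0,\ \|J-k\Pi\|\le k/k_0\},\qquad\text{where } k=\operatorname{tr}(J\Pi).$$

**Lemma 4.** *Let $\|J\|\le R$ and $|v|=1$. For large $N$, and constants $c,C$ depending only on $R$, the following functions are admissible:*

- (a) $c|v^TS|^2-C$, *if* $\|J\|\le3/4$;
- (b) $c|v^T\zeta|^2-C$;
- (c) $\mathbb 1\{|\bar S|\le3/4\}-CN^{-1/2}$, *if* $J\in\Omega_1$.

Part (b) is a Dirichlet-form version of Chatterjee's mean-field equations [14]. The second variation used in (c) is familiar from synchronization landscapes [15]. The function in (c) is of order 1, whereas the other two can be of order $N$. This difference produces the threshold.

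*Proof.* Part (a) follows from (6) and (7).

Let $Y$ be a bounded vector field with each $Y_i$ continuously differentiable in $\theta_i$, and put $\operatorname{div}_JY=\sum_i(\partial_iY_i+Y_i\partial_iH_J)$. Expanding $\langle|\nabla f+fY|^2\rangle_J\ge0$ and integrating by parts shows that $\operatorname{div}_JY-|Y|^2$ is admissible.

(b) Omitting the diagonal of $J$ changes $v^T\zeta$ by at most $K/\sqrt N$, so we may suppose that $h_i$ does not depend on $\theta_i$. For a single spin, let $\chi(\cdot,h)$ be the periodic solution of

$$\partial_\theta(\chi e^{h\cdot S})=(S-g(h))e^{h\cdot S}$$

that vanishes at a minimum of $h\cdot S$. Integrating from this minimum along either half circle gives $|\chi|\le2\pi$.

Take $Y_i=c\,v_i\,(v^T\zeta)\cdot\chi(\theta_i,h_i)$. Since $v^T\zeta$ is $C$-Lipschitz, $\operatorname{div}_JY\ge c|v^T\zeta|^2-C$. Also $|Y|^2\le4\pi^2c^2|v^T\zeta|^2$. A small $c$ gives (b).

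(c) Let $V_1,V_2$ be the columns of $S/\sqrt N$, regarded as vector fields, and let $\psi_\alpha=\operatorname{div}_JV_\alpha$. With $c_{ij}=S_i\cdot S_j$, differentiation gives

$$\sum_\alpha V_\alpha\cdot\nabla\psi_\alpha=-1+\frac1N\sum_{i,j}J_{ij}(c_{ij}^2-c_{ij})\ge-1+k\big(\tfrac12-|\bar S|^2\big)-\frac{2k}{k_0}.$$

We used $|X|^2\ge\frac12$, and the fact that $(c_{ij}/N)$ and $(c_{ij}^2/N)$ are positive semi-definite with trace 1. The right side is at least 2 when $|\bar S|\le\frac12$.

Let $\varphi(\bar S)\in[0,1]$ be smooth, equal to 1 for $|\bar S|\le\frac14$ and to 0 for $|\bar S|\ge\frac12$. Take $Y=\varphi\sum_\alpha\psi_\alpha V_\alpha$. Then $|Y|^2\le\varphi\sum_\alpha\psi_\alpha^2$, so

$$\operatorname{div}_JY-|Y|^2\ge\varphi\sum_\alpha V_\alpha\cdot\nabla\psi_\alpha+\sum_\alpha\psi_\alpha V_\alpha\cdot\nabla\varphi.$$

Since $|\psi_\alpha|\le C\sqrt N$ and $|\nabla\varphi|\le C/\sqrt N$, the function

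$$U_1=2\,\mathbb 1\{|\bar S|\le\tfrac14\}-C\,\mathbb 1\{\tfrac14<|\bar S|\le\tfrac12\}$$

is admissible.

If $\frac14\le|\bar S|\le\frac34$, apply (5) with $x\nu=k\bar S$. For a large absolute $k_0$ this gives $|\bar m|\ge\frac78$, and hence $|\bar S-\bar m|\ge\frac18$. By (b), $U_2=cN|\bar S-\bar m|^2-C$ is admissible. The combination $\frac12U_1+N^{-1/2}U_2$ proves (c). ∎

### 3.3. Consequences for time averages

For a closed set $\Omega$ of coupling matrices, let $\varsigma(\Omega)$ be the smaller of $t_0$ and the exit time of $J$ from $\Omega$. The next lemma is proved in the appendix.

**Lemma 5.** *Fix $K,a,R,t_0$, and let $\|B\|\le1$. Suppose that $\Omega\subset\{\|J\|\le R\}$, and that $U(J,\theta)\le N$ is smooth and admissible for each $J\in\Omega$. Then, for every $\tau\ge1$ and every initial state,*

$$\mathbb E\exp\Big(\frac\tau2\int_0^{\varsigma(\Omega)}U(J_t,\theta_t)\,dt\Big)\le e^{C'N},\qquad C'=C'(K,a,R,t_0).$$

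We apply this to the functions of Lemma 4, using Markov's inequality. For (a) and (b) we take a union bound over the net, and for (c) we use a smooth minorant of the indicator.

**Corollary 6.** *Fix also $\delta,\Lambda>0$. There is $\tau_1$ such that, for large $N$ and every initial state, each of the following events has probability at least $1-e^{-\Lambda N}$:*

- (a) $\|\int_0^\varsigma X_t\,dt\|\le\delta$, *where* $\Omega=\{\|J\|\le3/4\}$, *provided* $\tau\ge\tau_1$;
- (b) $\|\int_0^\varsigma\zeta_t\zeta_t^T\,dt\|\le\delta N$, *where* $\Omega=\{\|J\|\le R\}$, *provided* $\tau\ge\tau_1$;
- (c) $\int_0^\varsigma\mathbb 1\{|\bar S_t|\le\frac12\}\,dt\le\delta$, *where* $\Omega=\Omega_1\cap\{\|J\|\le R\}$, *provided* $\tau\ge\tau_1N$.

Suppose that $\|B\|\le1/8$, that $\sup_{t\le t_0}\|W_t\|\le1/4$, and that $\|M_0\|$ and $\delta$ are at most $1/(8K)$. On event (a) we have $\|J_t\|\le5/8$ up to time $\varsigma$. Hence $\varsigma=t_0$, and

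$$\|M_t\|\le e^{-t}+\delta\qquad(t\le t_0). \tag{8}$$

## 4. Stability of the paramagnetic state

In this section $c,C$ are absolute constants. We assume the hypotheses of Theorem 1 and put $t_0=\log(2/a^2)$. The main step is the following bound on the cost of forgetting: from every initial state with $\|W_0\|\le1/8$,

$$\mathbb P(\|M_{t_0}\|\le a^2)\ge\tfrac18e^{-C(KN+K^2\tau)}. \tag{9}$$

Write $M_t=e^{-t}M_0+M'_t$. It suffices to bound from below the probability of

$$E=\Big\{\sup_{t\le t_0}\|M'_t\|<a^2/2\Big\}.$$

**Conditioning on the coupling noise.** Define a smoothed matrix $\tilde A$ by $d\tilde A/dt=\tau(A-\tilde A)$ and $\tilde A_0=A_0$. Put $\omega_t=\tau\|A_t-\tilde A_t\|^2$. We have

$$A_t-\tilde A_t=\int_0^te^{-\tau(t-s)}\big(-W_s\,ds+\sqrt{2a/N}\,d\Xi_s\big).$$

The stochastic integral has independent Gaussian entries above the diagonal, of variance at most $a/(N\tau)$. Thus $\mathbb E\,\omega_t\le C(a+1/\tau)\le Ca$, once $\tau_0\ge1/a$. By (2) and Markov's inequality, with probability at least $\frac12$,

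$$\sup_{t\le t_0}\|W_t\|\le\tfrac14,\qquad\int_0^{t_0}\omega_t\,dt\le C,\qquad\int_0^{t_0}e^{-2t}\omega_t\,dt\le Ca. \tag{10}$$

Fix such a path, and let $\mathbb P^W$ be the conditional law of the spins. Then $\|\tilde A_t\|\le3/8$ and $\|J_t\|\le2K$.

**A comparison process.** Let $s_0=1/(K\tau)$, and let $\mathbb F$ be the law of the spins without drift. On $[0,s_0]$ define $\mathbb Q$ by reweighting the endpoint under $\mathbb F$ so that $\theta_{s_0}$ has law $G_{\tilde A_{s_0}}$. After time $s_0$, give the spins the drift $\tau\nabla H_{\tilde A_t}$.

The free transition density at time $s_0$ is at least $e^{-\pi^2KN/4}$, so $d\mathbb Q/d\mathbb F\le e^{3KN}$ on $[0,s_0]$. On the same interval, Girsanov's formula gives $\mathbb E_{\mathbb F}[d\mathbb F/d\mathbb P^W]\le e^{2KN}$. By the entropy inequality, this first stage contributes at most

$$2\,\mathrm{KL}(\mathbb Q|\mathbb F)+2KN\le8KN \tag{11}$$

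to $\mathrm{KL}(\mathbb Q|\mathbb P^W)$.

For $t\ge s_0$, let $\mu_t$ be the law of $\theta_t$ under $\mathbb Q$, and put $\kappa_t=\mathrm{KL}(\mu_t|G_{\tilde A_t})/N$. Then

$$N\dot\kappa_t=-\tau\int\Big|\nabla\log\frac{d\mu_t}{dG_{\tilde A_t}}\Big|^2d\mu_t-\int H_{\tau(A_t-\tilde A_t)}\,d(\mu_t-G_{\tilde A_t}).$$

The last integrand has Lipschitz constant at most $\sqrt{N\tau\omega_t}$. By (6) and Herbst's argument, its integral is at most $CN\sqrt{\tau\omega_t\kappa_t}$ in modulus. Applying (6) to the first term as well, we get

$$\dot\kappa_t\le-c\tau\kappa_t+C\omega_t. \tag{12}$$

By (7), $\mathbb E_{\mathbb Q}\operatorname{tr}(LX_t)\le C(\kappa_t+1/N)$ for every fixed positive semi-definite $L$ of trace 1. Since $\kappa_{s_0}=0$, (10) and (12) give

$$\tau\,\mathbb E_{\mathbb Q}\int_{s_0}^{t_0}e^{-2t}\operatorname{tr}(M_0X_t)\,dt\le C(a+\tau/N). \tag{13}$$

Inequality (12) also holds conditionally on the past up to a time $s\ge s_0$. In that case $\kappa_{s+1/\tau}\le C$, by estimate (A.1) of the appendix. Take $L=X_s$ and integrate over $s$. The times $s<s_0$ contribute at most $s_0$, and we obtain

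$$\mathbb E_{\mathbb Q}\int_0^{t_0}\operatorname{tr}(M'_tX_t)\,dt\le Ct_0(1/\tau+1/N). \tag{14}$$

Since $\frac d{dt}|M'_t|^2\le2\operatorname{tr}(M'_tX_t)$, it follows that $\mathbb Q(E)\ge\frac12$ for large $\tau_0$ and $N$.

**The cost of waiting.** Stop both laws when $\|M'_t\|$ reaches $a^2/2$; the stopped path determines $E$. We have $J-\tilde A=(A-\tilde A)+Ke^{-t}M_0+KM'$. For positive semi-definite $L$, we also have $|LS|^2\le N\|L\|\operatorname{tr}(LX)$. The entropy of the second stage is $\frac\tau4\mathbb E_{\mathbb Q}\int|\nabla H_{J-\tilde A}|^2dt$, which is therefore at most

$$N\,\mathbb E_{\mathbb Q}\int_{s_0}^{t_0}\Big[\omega_t+\tau K^2e^{-2t}\operatorname{tr}(M_0X_t)+\tau K^2a^2\operatorname{tr}(M'_tX_t)\Big]dt.$$

By (10), (13), (14) and $Ka\le1$, this is at most $C(KN+K^2\tau)$. Together with (11) and (4), this proves (9).

**Proof of Theorem 1.** Use (3) with $\mathcal T=\{\|M\|\le a^2\}$. By (2) and (8), with $\delta=a^2/2$ and $\Lambda=1/a$, the right side of (3) is at most $e^{-c_1N/a}$ for an absolute $c_1>0$. Bounding the left side by (9) gives

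$$\mathbb P(\|M\|>a^2)\le\mathbb P(\|W\|>\tfrac18)+8\exp\big[C(KN+K^2\tau)-c_1N/a\big].$$

This is at most $e^{-cN/a}$ if the constant in the hypotheses is small enough. Thus $\|J\|\le3/4$ except with exponentially small probability, and (7) gives $\mathbb E\,Q\le C/N$. ∎

## 5. Stability of the spin-glass state

We must now show that no cheap route to forgetting survives when $\tau\ge C_*N$. Corollary 6(c) excludes the collective route of section 4. A pattern could still erode gradually, through an accumulation of sites with almost no local field. We show that the coupling noise returns such sites to the pattern.

In this section $c,C$ depend only on $\Gamma$. We choose, in this order, small $\eta$, small $\ell$, large $K$, small $\rho$, small $a$ and small $\delta$. In particular $\ell\le\eta$ and $\ell K\ge1$. Put

$$\epsilon=\eta/K,\qquad t_1=\ell K/a,\qquad t_0=2t_1+5.$$

We use Corollary 6 with $R=2K$ and $\Lambda=K/a$, and take $C_*=\tau_1$. The symbol $o(1)$ denotes a quantity that vanishes as $\delta\to0$ with the earlier parameters fixed, uniformly in $\tau$ and large $N$.

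The *ordered set* $\mathcal T$ consists of those $M$ for which some $\sigma\in\{\pm1\}^N$ satisfies

$$\sigma^TM\sigma\ge(1-K^{-1/2})N,\qquad\#\{i:\sigma_i(M\sigma)_i<2/3\}\le\epsilon N.$$

We also write $y=\operatorname{tr}(M\Pi)$ and $z=\|\Pi^\perp M\Pi^\perp\|$. Then

$$\dot y=|\bar S|^2-y,\qquad z\le1-y,\qquad\|M-y\Pi\|\le2\sqrt z. \tag{15}$$

### 5.1. Reduction to mean-field equations

Suppose that $\|J_t\|\le2K$ on $[0,t_0]$ and that event (b) of Corollary 6 holds. Define

$$\hat M_t=e^{-t}M_0+\frac1N\int_0^te^{s-t}m_sm_s^T\,ds.$$

Then

$$\|M_t-\hat M_t\|\le2\sqrt\delta,\qquad\int_0^{t_0}|\bar S-\bar m|^2dt\le\delta,\qquad\int_0^{t_0}|M_t\zeta_t|^2dt\le e^{t_0}\delta N. \tag{16}$$

The first bound uses $SS^T-mm^T=\zeta S^T+m\zeta^T$. The last uses $M_t^2\preceq e^{t_0}M_{t_0}$. Consequently

$$h=K\hat Mm+f,\qquad|f_t|\le(\|A_t\|+\iota_t)\sqrt N,\qquad\int_0^{t_0}\iota_t^2\,dt=o(1), \tag{17}$$

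where $f=AS+KM\zeta+K(M-\hat M)m$.

Finally, let $v_t\in\mathbb R^N$ be any path such that $v/\sqrt N$ is bounded and $\frac13$-Hölder, with constants independent of $\delta$, $N$ and $\tau$. Freezing $v$ on a fine time mesh gives

$$\int_0^{t_0}|v_t^T\zeta_t|\,dt=o(1)N. \tag{18}$$

### 5.2. Leaving the ordered set

**Proposition 7.** $\mathbb P(M_0\in\mathcal T,\ M_{t_0}\notin\mathcal T)\le e^{-c\eta\ell KN/a}$.

*Proof.* The gauge transformation $S_i\to\sigma_iS_i$ preserves the model and $\|B\|$. At the price of a factor $2^N$, we may therefore assume that $M_0\in\mathcal T$ with $\sigma=\mathbf 1$.

We work on events (b) and (c) of Corollary 6, and assume that on $[0,t_0]$

$$\sup\|A_t\|^2\le\eta K,\qquad\int\|A_t\|^2dt\le Cat_1,\qquad\|W_t-W_s\|\le C'(K,a)|t-s|^{1/3}. \tag{19}$$

These conditions fail with probability at most $e^{-c\ell KN/a}$. The first follows from (2), and the third from the net and the Gaussian tail of a scalar Hölder norm. For the second, the Gaussian seminorm $(\int\|W_t\|^2dt)^{1/2}$ has mean at most $C\sqrt{at_0}$. It exceeds its mean by $x$ with probability at most $e^{-Nx^2/(8a)}$.

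**Step 1: few sites leave the pattern.** Put $\xi=\hat M\mathbf 1$, $e=\hat M\Pi^\perp m$ and $d^2=|\Pi^\perp m|^2/N$. By (17),

$$\dot\xi_i=m_i\cdot\bar m-\xi_i,\qquad h_i=K\xi_i\bar m+w_i,\qquad w_i=Ke_i+f_i. \tag{20}$$

Give each site a label $\sigma_i(t)\in\{0,\pm1\}$. Initially it is $\operatorname{sgn}\xi_i$ if $|\xi_i|\ge\frac12$, and 0 otherwise. A zero label becomes $\operatorname{sgn}\xi_i$ when $|\xi_i|$ reaches $\frac12$. A non-zero label is *reset* to 0 when $|\xi_i|$ falls to $\frac13$.

Call a time *regular* if $|\bar S|>\frac12$, $|\bar S-\bar m|\le1/K$ and $\iota\le1$. Consider the maximal initial interval on which

$$y\ge1-2K^{-1/2},\qquad\#\{i:\sigma_i\ne1\}\le2\epsilon N. \tag{21}$$

On this interval $J\in\Omega_1$, by (15) and (19). Its irregular times therefore have measure $o(1)$.

The matrix $\hat M$ is positive semi-definite with $\hat M_{ii}\le1/N$. By Cauchy–Schwarz,

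$$|e_i|\le\|\Pi^\perp\hat M\Pi^\perp\|^{1/2}d\le2K^{-1/4}d.$$

At a regular time put $\nu=\bar m/|\bar m|$, and apply (5) to the sites with label 1. Since $|f|^2\le4\eta KN$, this gives

$$d^2\le\frac1N\sum_i|m_i-\nu|^2\le C\epsilon+CK^{-1/2}d^2,$$

so $d^2\le C\epsilon$. The second bound in (5) now gives $1-\sigma_i\nu\cdot m_i\le C/K+C|f_i|^2/K^2$ whenever $\sigma_i\ne0$. Hence, at regular times,

$$d^2\le C\epsilon,\qquad|\bar m|\ge1-C/K. \tag{22}$$

It follows that $y_t\ge1-e^{-t}K^{-1/2}-C/K$.

Suppose a site receives a non-zero label at time $s$ and keeps it until time $t$. Integrating (20) gives

$$|\xi_i(t)|\ge1-\tfrac12e^{s-t}-\frac CK-\frac{C_1}{K^2}\int_s^t|f_i|^2. \tag{23}$$

A reset requires the last term to be at least $1/20$. Call a site *noisy* if $C_1K^{-2}\int_0^{t_0}|f_i|^2\ge1/20$. By (17) and (19), the number of resets and the number of noisy sites are each at most $C\ell N/K\le\epsilon N/4$.

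Both inequalities in (21) thus hold with room to spare, and so they persist up to $t_0$.

Suppose that fewer than $\epsilon N/2$ sites have label 0 throughout $[t_1,2t_1]$. By (23), all but $3\epsilon N/4$ sites then have $|\xi_i(t_0)|\ge0.9$. The signs of $\xi(t_0)$ differ from $\mathbf 1$ in at most $2\epsilon N$ places. Since $|M_{ij}|\le1/N$ and $|M\mathbf 1-\xi|^2=o(1)N$, these signs show that $M_{t_0}\in\mathcal T$.

It remains to bound the probability that a set $D$ of $\lceil\epsilon N/2\rceil$ sites has label 0 throughout $[t_1,2t_1]$. Below we restrict time to this interval and write

$$\|F\|_*^2=\frac1{Nt_1}\int_{t_1}^{2t_1}\sum_i|F_i|^2dt.$$

Irregular times contribute $o(1)$ to all normalized integrals, and this is absorbed in the bounds.

**Step 2: sites with label 0 are almost unmagnetized.** Let $p_i(t)=e^{-t}+\int_0^te^{s-t}|m_i(s)|\,ds$, so that $p_i\le1$ and $|\hat M_{ij}|\le p_i/N$. The definition of $\hat M$ gives

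$$|e_i(t)|\le d_t\Big(e^{-t}+\int_0^te^{s-t}d_s|m_i(s)|\,ds\Big).$$

By (22), at regular times,

$$K|e_i|\le C\eta p_i+\sqrt a,\qquad|w_i|\le C\eta p_i+\tilde f_i, \tag{24}$$

where $\tilde f_i=|f_i|+\sqrt a$. By (17) and (19), $\|\tilde f\|_*\le C\sqrt a$.

Consider a site with label 0, and put $r_i=r(K|\xi_i|)$ and $F_i=\int_0^{|\xi_i|}r(Kx)\,dx$. Since $|\xi_i|\le\frac12$, concavity gives $|\xi_i|\le0.6\,r_i$ and $r(K|\xi_i||\bar m|)\ge|\bar m|r_i$. As $g$ is $\frac12$-Lipschitz,

$$\dot F_i\ge\tfrac14r_i^2-\tfrac12r_i|w_i|\ge\tfrac18r_i^2-\tfrac12|w_i|^2,\qquad|m_i|^2\le2r_i^2+\tfrac12|w_i|^2.$$

Also $\frac d{dt}p_i^2\le|m_i|^2-p_i^2$. For small $\eta$, these combine to give

$$\frac d{dt}(32F_i-p_i^2)\ge|m_i|^2+p_i^2-17|w_i|^2\ge|m_i|^2+\tfrac12p_i^2-34\tilde f_i^2.$$

Integrate over the intervals with label 0, of which there are at most $2N$ in total. Since $F_i,p_i\le1$ and $1/t_1\le a$, we find

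$$\|\mathbb 1_{\{\sigma=0\}}m\|_*+\|\mathbb 1_{\{\sigma=0\}}p\|_*\le C\sqrt a. \tag{25}$$

**Step 3: the pattern is almost constant.** For large $K$, the equation $x_*=r(Kx_*^3)$ has a solution in $[\frac12,1]$. Put

$$x_i=\nu\cdot m_i,\qquad\mathcal E=\|x-x_*\sigma\|_*,\qquad\xi^*=x_*^2\bar\sigma\,\sigma.$$

Since $m_i\cdot\bar m=\bar x\,x_i$, we have $\|m\bar m-\xi^*\|_*\le2\mathcal E$.

By (20), $\xi$ is an exponential time average of $m\bar m$. This averaging is a contraction in $L^2$. It changes a bounded function, in $L^1$, by at most its total variation plus a constant. By Step 1 the total variations of the $\xi_i^*$ sum to at most $CN$. Therefore

$$\|\xi-\xi^*\|_*\le2\mathcal E+C\sqrt a,\qquad\|\dot\xi\|_*\le4\mathcal E+C\sqrt a.$$

As $1-\bar\sigma\le4\epsilon$, it follows that $\big\||\bar m|\xi-x_*^3\sigma\big\|_*\le C(\mathcal E+\epsilon+\sqrt a)$.

If $\sigma_i\ne0$, then (5), (24) and $r'(x)\le C/x^2$ give

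$$|x_i-x_*\sigma_i|\le\frac CK\big||\bar m|\xi_i-x_*^3\sigma_i\big|+\frac{C\eta}{K^2}+C\tilde f_i.$$

(This is trivial if $\tilde f_i>1$.) Using (25) for the other sites, we get $\mathcal E\le C\mathcal E/K+C\eta/K^2+C\sqrt a$. Thus

$$\|\dot\xi\|_*\le C\eta/K^2. \tag{26}$$

**Step 4: the noise expels sites from label 0.** Fix a deterministic set $D$ of $\lceil\epsilon N/2\rceil$ sites. Define the adapted processes

$$u=(J+2B/K)\xi,\qquad\Phi=\sum_{i\in D}\phi(u_i),\qquad v_i=\mathbb 1_{\{i\in D\}}\phi'(u_i),$$

where $\phi(u)=\sqrt{1+Ku^2/a}$. Then $|v_i|\le\sqrt{K/a}$, and

$$du=\big[(KX+B-J)\xi+(J+2B/K)\dot\xi\big]dt+\sqrt{2a/N}\,d\Xi\,\xi. \tag{27}$$

Let $\mathcal N$ be the martingale part of $\Phi(2t_1)-\Phi(t_1)$. Since $|\xi_i|\le1$, its quadratic variation is always at most $4K|D|t_1\le4\eta Nt_1$.

Now suppose that all sites of $D$ keep label 0. By (19), estimate (18) applies to $v$, $\xi$ and $Jv$. At an integrated cost $o(1)N$, we may therefore make the replacements

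$$v^TX\xi\ \to\ v^Tm\,(m^T\xi/N)=v^Tm\,(\bar\xi\bar m+\bar e),\qquad v^Th\bar m\ \to\ v^TJm\bar m=v^TJ(\xi+\dot\xi).$$

We also use $m_i=h_i/2+O(|h_i|^2)$. Put $\lambda=K\bar\xi/2-1$. Since $1-\bar\xi\le C/K$, we have $\lambda\ge K/4$ and $|1-2\lambda/K|\le C/K$. The drift in (27), tested against $v$, becomes $v^T(\lambda u+\mathcal R)$, where

$$|\mathcal R_i|\le C\Big[\eta|m_i|+K|(J\dot\xi)_i|+K|h_i|^2+\frac{|(B\xi)_i|+|(B\dot\xi)_i|}{K}\Big].$$

Let $J_D$ consist of the rows of $J$ indexed by $D$. Then

$$\|J_D\|\le\|A\|+K\Big(\frac1N\sum_{i\in D}p_i^2\Big)^{1/2}+o(1).$$

By (25), the time average of $\|J_D\|^2$ is at most $CK^2a$. Also $\sum_{i\in D}|h_i|^2\le N\|J_D\|^2$. Cauchy–Schwarz, (25) and (26) now give

$$\frac1{Nt_1}\int\sum_{i\in D}|\mathcal R_i|\,dt\le C\sqrt{\epsilon a}\,\big(\eta+K^2\|\dot\xi\|_*+K^{-1}\big)+CK^3a\le C\eta\sqrt{\epsilon a}.$$

Hence $\int|v^T\mathcal R|\,dt\le C\eta^{3/2}Nt_1$.

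Each $u_i$ has quadratic variation rate at least $a/2$. Moreover $\lambda u\phi'(u)+\frac a4\phi''(u)\ge cK$ for every real $u$. Itô's formula gives

$$\Phi(2t_1)-\Phi(t_1)\ge(c\eta-C\eta^{3/2})Nt_1-o(1)N+\mathcal N.$$

The left side is at most $CK^{3/2}a^{-1/2}N$, which is negligible compared with $\eta Nt_1$ for small $a$. For small $\eta$ we conclude that $\mathcal N\le-c\eta Nt_1$. By the exponential martingale inequality this has probability at most $e^{-c\eta Nt_1}$. A union bound over the at most $2^N$ sets $D$ completes the proof. ∎

### 5.3. Reaching the ordered set

**Proposition 8.** *From every initial state with $\|M_0\|\le1/(8K)$ and $\|W_0\|\le\rho/2$,*

$$\mathbb P(M_{t_0}\in\mathcal T)\ge e^{-CN(\log K)/a}.$$

*Proof.* Let $t_2=t_0-2-\log K$. Let $s_t$ vanish until $t_2$, rise linearly to $2k_0$ at $t_2+1$, and then stay constant. Shifting $W_t$ by $s_t(\Pi-I/N)$ has relative entropy at most

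$$\frac N{8a}\int(\dot s+s)^2dt\le\frac{CN\log K}a.$$

By (2) and (4), the event $\sup_{t\le t_0}\|W_t-s_t\Pi\|\le2\rho$ has probability at least $e^{-CN(\log K)/a}$. We intersect it with events (a) and (b) of Corollary 6, and with event (c) started at time $t_2+1$. This removes probability at most $3e^{-KN/a}$. We show that $M_{t_0}\in\mathcal T$ on the intersection.

By (8) on $[0,t_2]$, we have $\|M_{t_2}\|\le\rho^2$. We may assume $\|B\|\le\rho$. For a unit vector $v\perp\mathbf 1$, the Lipschitz property of $g$ gives

$$|v^Tm|\le\tfrac12|\Pi^\perp h|\le\tfrac12(K\sqrt z+3\rho)\sqrt N.$$

Hence $z_t\le\rho^2+2\delta+\int_{t_2}^t(K^2z+9\rho^2)$. By Gronwall's inequality $z\le C_K\rho^2$ on $[t_2,t_0]$, where $C_K$ depends only on $K$. By (15),

$$\|J-k\Pi\|\le C_K\rho,\qquad k=\operatorname{tr}(J\Pi)\ge s+Ky-3\rho.$$

So $J\in\Omega_1$ after time $t_2+1$, and then $|\bar S|>\frac12$ outside a set of times of measure $o(1)$. After time $t_2+2$ this gives $y\ge1/8$ and $k\ge K/8$. Again outside measure $o(1)$, we then have

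$$|\bar S|\ge r(K/16)-C_K\rho-|\bar S-\bar m|\ge1-C/K.$$

Thus $y_{t_0}\ge1-C/K$. Finally $|M\mathbf 1-y\mathbf 1|^2\le zN$, so for small $\rho$ we have $M_{t_0}\in\mathcal T$ with $\sigma=\mathbf 1$. ∎

### 5.4. Proof of Theorem 2

No matrix of norm at most $1/(8K)$ belongs to $\mathcal T$. Identity (3) and Propositions 7 and 8 therefore give

$$\mathbb P\Big(\|M\|\le\frac1{8K}\Big)\le\mathbb P\Big(\|W\|>\frac\rho2\Big)+\exp\Big[(C\log K-c\eta\ell K)\frac Na\Big]\le e^{-N}.$$

Here we used that $\eta$ and $\ell$ were chosen before $K$.

It remains to bound $Q$. By (16), with probability tending to one,

$$\|M_{t_0}\|\le e^{-t_0}+\frac1N\int_0^{t_0}e^{s-t_0}|m_s|^2ds+o(1).$$

Stationarity gives $\mathbb E|m|^2\ge N/(16K)$. Likewise (16) gives $\mathbb E|M\zeta|^2=o(1)N$.

Apply the Gibbs variational principle with independent spins in the fields $h_i$. Since $Jm=h-J\zeta$,

$$\log Z(J)\ge\sum_i\Big[\log I_0(|h_i|)-\tfrac12|h_i|\,r(|h_i|)\Big]-\tfrac12\sqrt N\,|J\zeta|.$$

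The function $\log I_0(x)-xr(x)/2$ is increasing, by concavity of $r$, and behaves as $x^4/64$ near zero. It is therefore at least $c\,r(x)^4$. By Jensen's inequality,

$$\mathbb E\log Z\ge(cK^{-2}-C\sqrt a)N.$$

On the other hand, $\log Z\le\langle H_J\rangle_J\le\frac N2(\|A\|+K\sqrt Q)$. For small $a$ we obtain $\mathbb E\sqrt Q\ge cK^{-3}$, and hence $\mathbb E\,Q\ge cK^{-6}$. ∎

## 6. Consequences for simulations

The simulations in [5] seek a window in which the spins have equilibrated but have not yet diffused around the circle. For the dynamics (1), Theorem 1 puts these requirements in conflict on the time-scale of the couplings. Define

$$q_{\rm obs}=\frac1N\sum_i\mathbb E\Big|\int_0^1S_i(t)\,dt\Big|^2.$$

This is the order parameter obtained by averaging the spins over one coupling relaxation time, without correcting for global rotations.

**Corollary 9.** *Let $K$, $a$ and $B$ be as in Theorem 1. For large $N$ and every $\tau\ge\tau_0$, we have $q_{\rm obs}\le CK^2a$.*

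*Proof.* The matrix $\Sigma=\int_0^1S_t\,dt$ has rank at most 2 and satisfies $\Sigma\Sigma^T\preceq3NM_1$. Hence $q_{\rm obs}\le6\,\mathbb E\|M\|$, and Theorem 1 settles the case $\tau\le cN/(K^2a)$.

Since $\sum_i\partial_iH_J=0$, the increment of the mean angle is a Brownian motion of variance $2\tau t/N$. It is independent of the relative angles. Thus $|\mathbb E\,S_i(t)\cdot S_i(s)|\le e^{-\tau|t-s|/N}$, so $q_{\rm obs}\le2N/\tau$. This settles the other case. ∎

At fixed $K$, therefore, $q_{\rm obs}=O(1/n)$ for every $\tau\ge\tau_0$. Spins fast enough to sustain order rotate too quickly to display it in this way, and a rotation-invariant observable such as $M$ is needed.

## 7. Concluding discussion

We have shown that, at large fixed Hebbian gain, with sufficiently cold couplings and weak biases, the stationary XY model changes phase at a time-scale separation of order $N$. In this region the adiabatic phase diagram of [5] cannot be extended to any separation $1\ll\tau\ll N$. Conversely, a linear separation already restores spin-glass order. Neither proof uses replicas.

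Several questions are not settled here. The constants in the two bounds do not match, and we have not proved that there is a single critical value of $\tau/N$. Theorem 2 establishes order, but does not show that $Q$ takes its adiabatic value. Our constants are not explicit, so we make no claim about the values $n=2$ and $n=5$ simulated in [5], nor about the alternating update scheme used there. Finally, the results concern the stationary state. The transitions that select it are rare, so a simulation of moderate length may remain in a metastable state.

## Appendix A. Proof of Lemma 5

The argument adapts the Feynman–Kac method of Kipnis, Olla and Varadhan [16] to couplings that are themselves diffusing. Constants $C'$ depend only on $K,a,R,t_0$.

We begin with a smoothing estimate. Drive the spins by a deterministic path of matrices of norm at most $R$, from any initial point. After time $1/\tau$ their density $\varrho$ satisfies

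$$\int\varrho^2d\theta\le2^Ne^{R^2N/2}. \tag{A.1}$$

Indeed, the free transition density is at most $(\sum_{j\in\mathbb Z}e^{-j^2})^N\le2^N$, and the Girsanov density has second moment at most $e^{R^2N/2}$.

Let $\mathbb P^0$ be the law obtained by removing $KX$ from the drift of the off-diagonal couplings. Since $|X|\le1$, Girsanov's formula on $[0,t_0]$ gives

$$\mathbb E^0\big[(d\mathbb P/d\mathbb P^0)^2\big]\le e^{K^2Nt_0/(4a)}.$$

By Cauchy–Schwarz it suffices to prove $\mathbb E^0\exp(\tau\int_0^\varsigma U\,dt)\le e^{C'N}$. We may assume $J_0\in\Omega$, since otherwise $\varsigma=0$.

Under $\mathbb P^0$ the couplings are autonomous and independent of the spin noise. Freeze them at time $\varsigma$, and write $H_t=H_{J_{t\wedge\varsigma}}$ and $U_t=U(J_t,\cdot)\mathbb 1_{\{t<\varsigma\}}$. Conditionally on the couplings, let $\varrho_t$ be the density of $\theta_t$ weighted by $\exp(\tau\int_0^tU_s\,ds)$. It is adapted to the couplings. With $f=\varrho e^{-H_t}$, it solves

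$$\partial_t\varrho=\tau\big[\nabla\cdot(e^{H_t}\nabla f)+U_t\varrho\big].$$

Admissibility gives

$$\int2\varrho\,\partial_t\varrho\,e^{-H_t}d\theta=2\tau\int\big(U_tf^2-|\nabla f|^2\big)e^{H_t}d\theta\le0.$$

For fixed $\theta$, the process $H_t(\theta)$ has drift bounded by $C'N$ and quadratic variation rate at most $aN$. Neither bound involves $\tau$. Apply Itô's product rule to $\varrho_t(\theta)^2e^{-H_t(\theta)}$ for $t\ge1/\tau$. All integrands are bounded at fixed $N$ and $\tau$, so we may take expectations and integrate over $\theta$. For $Y_t=\int\varrho_t^2e^{-H_t}d\theta$ this gives

$$\frac d{dt}\mathbb E^0Y_t\le C'N\,\mathbb E^0Y_t.$$

By (A.1) and $U\le N$, we have $Y_{1/\tau}\le e^{C'N}$. Hence $\mathbb E^0Y_{t_0+1}\le e^{C'N}$. A last application of Cauchy–Schwarz yields

$$\mathbb E^0\exp\Big(\tau\int_0^\varsigma U\,dt\Big)=\mathbb E^0\int\varrho_{t_0+1}\,d\theta\le e^{RN/4}\big(\mathbb E^0Y_{t_0+1}\big)^{1/2}\le e^{C'N}.\qquad∎$$
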